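\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[vcentering]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rd}{\,{\rm d}}
\newcommand{\re}{{\rm e}}
\newcommand{\ri}{{\rm i}}
\newcommand{\bsx}{{\boldsymbol x}}
\newcommand{\bst}{{\boldsymbol t}}
\newcommand{\bss}{{\boldsymbol s}}
\newcommand{\bsxi}{{\boldsymbol \xi}}
\newcommand{\bszero}{{\boldsymbol 0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\av}{{\rm av}}
\newcommand{\disc}{{\rm disc}}
\newcommand{\HS}{{\rm HS}}
\DeclareMathOperator{\tr}{tr}

\allowdisplaybreaks

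\title{When Random Points Minimize the\\ Generalized Discrepancy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Novak and Pillichshammer bounded the generalized $L_p$-discrepancy from above by drawing
the nodes from an optimized product density. We ask whether any other choice of nodes and
weights does better. For $p=2$ and $1.44^d\le N\le 1.97^d$ the answer is asymptotically no:
as $d\to\infty$, the minimal discrepancy over all $N$ nodes and all \emph{real} weights is
$(1+o(1))\,(2/3)^dN^{-1/2}$, the value for random points with the optimal density.
Hence the inverse of the normalized discrepancy is $(1+o(1))\,(4/3)^d\eps^{-2}$ for
$0.83^d\le\eps\le0.96^d$. In the same range of $N$, every asymptotically optimal formula with
non-negative weights reproduces this density and its importance sampling weights.

For the classical $L_2$-discrepancy with equal weights we show that uniform random points are
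asymptotically optimal for $1.65^d\le N\le1.81^d$. For every finite $p>2$ we prove a lower
bound with the base $((p+2)/(p+1))^{1/2}$ of Novak and Pillichshammer, again in an exponential
range of $N$. For $2<p\le4$ we match it, in an explicit range, up to a factor $3^{1/4}+o(1)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

The generalized $L_p$-discrepancy of a weighted point set in $[0,1]^d$ is the worst-case error
of the corresponding quadrature formula on a Sobolev space $F_{d,q}$ of mixed smoothness one.
For fixed $d$, good constructions reach the order $N^{-1}$ up to logarithms, and random points
are far from optimal. For large $d$ and moderate $N$, on the other hand, good upper bounds
come from averaging over random points.

\medskip

Novak and Pillichshammer \cite{NP25} optimized this averaging. They draw the nodes independently
from a product density $\varrho_d$ and give a node $\bst$ the weight $1/(N\varrho_d(\bst))$.
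For $p=2$ the best density has the factors $\frac32\sqrt{1-t}$, used earlier by Plaskota,
Wasilkowski, and Zhao \cite{PWZ}, and it reduces the initial error by the factor
$(4/3)^{d/2}N^{-1/2}$. For general $p$ the number $4/3$ is replaced by $(p+2)/(p+1)$.
These constants are optimal within one family of random formulas. The known lower bounds for
general formulas involve much smaller bases, and one might suspect that $4/3$ is an
artifact of the method.

\medskip

The present paper asks whether there are values of $N$ for which this simple random formula
is optimal among \emph{all} quadrature formulas, and shows that there are.

\medskip

Our first goal is a lower bound for $p=2$ that matches the probabilistic upper bound, including
its constant. For $1.44^d\le N\le1.97^d$ and $d\to\infty$, no choice of nodes and real weights
improves on the random formula by more than a factor $1+o(1)$. This gives the exact asymptotics
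of the information complexity for a range of exponentially small $\eps$. The two end points
arise from two entropies. Some restriction on $N$ is needed on both sides, but we do
not claim that our end points are best possible. We also prove an analogous result for the
classical $L_2$-discrepancy, and a lower bound for every finite $p>2$, which for $p\le 4$ is
sharp up to a constant in an explicit range of $N$. Our method does not cover $p<2$.

\medskip

A second goal is to describe the optimal formulas. For $p=2$ and $N$ in the above range, we
show that the nodes of any asymptotically optimal non-negative formula follow the density
$\frac32\sqrt{1-t}$ in each coordinate, and that its weights are close to the importance
sampling weights. So this density belongs to the integration problem itself.

\medskip

Section~\ref{sec:back} fixes the notation and reviews earlier work. Section~\ref{sec:p2}
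treats $p=2$ and contains the main inequality, and Section~\ref{sec:generalp} treats $p>2$.
In Section~\ref{sec:rigid} we study the structure of optimal formulas and list open problems.

\section{Background}\label{sec:back}

We mostly use the notation of \cite{NP25}; see also \cite[Chapter~9]{NW10}.

\paragraph{The function space setting.}
Let $1/p+1/q=1$ with $p<\infty$. The space $F_{d,q}$ consists of the functions
$f(\bst)=\int_{[\bst,\boldsymbol 1]}g(\bsx)\rd\bsx$ with $g\in L_q([0,1]^d)$, and it is normed by
$\|g\|_{L_q}$. The integral of $f$ over $[0,1]^d$ is approximated by $\sum_{k=1}^Na_kf(\bst_k)$,
with nodes $\cP=(\bst_1,\dots,\bst_N)$ in $[0,1)^d$ and real weights $\cA=(a_1,\dots,a_N)$.

\paragraph{Worst-case error and generalized discrepancy.}
Throughout, $\mu$ denotes the signed measure
\[
\mu=\sum_{k=1}^Na_k\delta_{\bst_k}-\text{(Lebesgue measure on $[0,1)^d$)},
\]
and $\Delta(\bsx)=\mu([\bszero,\bsx))$ is the discrepancy function. The worst-case error of the
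formula on the unit ball of $F_{d,q}$ is the generalized discrepancy
$L_{p,N}(\cP,\cA)=\|\Delta\|_{L_p([0,1]^d)}$. We put
\[
\disc_p(N,d)=\inf_{\cP,\cA}L_{p,N}(\cP,\cA).
\]
We write $\disc_p^+$ if only non-negative weights are admitted, and $\disc_p^{\ast}$ if $a_k=1/N$
for all $k$. By the theorem of Smolyak and Bakhvalov, lower bounds for $\disc_p(N,d)$ also hold
for nonlinear and adaptive deterministic algorithms that use $N$ function values.

\paragraph{Information complexity.}
The initial error is $\disc_p(0,d)=(p+1)^{-d/p}$, and
\[
N_p^{\disc}(\eps,d)=\min\{N:\disc_p(N,d)\le\eps\,(p+1)^{-d/p}\}.
\]
The quantity $N_p^{\disc,+}(\eps,d)$ is defined with $\disc_p^+$.

\paragraph{The probabilistic method.}
For a function or a measure in one variable, the index $d$ denotes its $d$-fold tensor power.
Let $\av_p(N,d,\varrho_d)=\E[L_{p,N}(\cP,\cA)^p]^{1/p}$, where the nodes are independent with
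density $\varrho_d$ and $a_k=1/(N\varrho_d(\bst_k))$. We use the same notation for densities
that are not products. A variance computation gives, see \cite{NP25,PWZ},
\begin{equation}\label{eq:av}
\av_2(N,d,\varrho^{\ast}_d)^2=\frac{(4/9)^d-3^{-d}}{N},
\qquad
\av_2(N,d,1)^2=\frac{2^{-d}-3^{-d}}{N},
\end{equation}
where $\varrho^{\ast}(t)=\frac32\sqrt{1-t}$. For general $p$, the central limit analysis in
\cite[Theorem~2]{NP25} (with $d$ fixed and $N\to\infty$) leads to an optimal density and to the
normalized bound $C_p\,\alpha_p^d\,N^{-1/2}$, where
\begin{equation}\label{eq:const}
\alpha_p=\Bigl(\frac{p+2}{p+1}\Bigr)^{1/2},\qquad C_p=(\E|Y|^p)^{1/p},\quad Y\sim N(0,1).
\end{equation}

\paragraph{Lower bounds.}
For $p=2$ one has $N_2^{\disc,+}(\eps,d)\ge(1-\eps^2)(9/8)^d$, and decomposable kernels give the
curse of dimensionality for real weights; see \cite[Chapters~9--11]{NW10}. For non-negative
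weights the curse was proved for $1<p<\infty$ by Novak and Pillichshammer (see the survey
\cite{NP26}) and for $p=1$ by Dick \cite{Dick}. These results concern a fixed $\eps$.
Computations of Morokoff and Caflisch \cite{MC} and Matou\v{s}ek \cite{Mat} indicate that, in high
dimension, the usual constructions beat the $L_2$-discrepancy of random points only for very
large $N$. We are not aware of an earlier lower bound for general point sets that matches
\eqref{eq:av}, even on the exponential scale, in a range of $N$ where the normalized error is
exponentially small.

Our proofs build on two known ideas. The first is to write the kernel as the square of another
kernel. It is due to Vyb\'{\i}ral \cite{Vy} and to Hinrichs, Krieg, Novak, and Vyb\'{\i}ral
\cite{HKNV1,HKNV2}; in \cite{HKNV2} it gives sharp orders, close to $N^{-1/2}$, for univariate
periodic spaces of very small smoothness. The second is to construct a fooling function from the
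orthogonal projection onto the span of the feature vectors of the nodes, and to control its
integral by the entropy of a spectrum. It was used for the integration of smooth functions by
Sengelen Sevim \cite{Se} and by Novak and Sengelen Sevim \cite{NS}. In our problem this fooling
function does not belong to $F_{d,2}$. The new step is a cut-off that repairs this at the cost
of only a factor $1+o(1)$. A result of similar flavor in another area is the asymptotic optimality
of random lattices for certain Gaussian energies, due to Cohn and de Courcy-Ireland \cite{CdC}.

\paragraph{Main questions.}
\begin{enumerate}
\item Are there ranges of $N$ in which the averages \eqref{eq:av}, or the base $\alpha_p$,
cannot be improved by any choice of the nodes and of the admitted weights?
\item If so, must good formulas resemble the random ones?
\end{enumerate}

\paragraph{Asymptotic analysis.}
The symbols $o(1)$ and $\sim$ refer to $d\to\infty$ with $p$ fixed. They are uniform in $N$ within
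the stated range, and in the nodes and weights. Logarithms are natural, and
$h(x)=-x\log x-(1-x)\log(1-x)$.

\section{Optimality for $p=2$}\label{sec:p2}

Our main result is the following.

\begin{thm}\label{thm:main}
For $1.44^d\le N\le1.97^d$ we have
\begin{equation}\label{eq:main}
\disc_2(N,d)\sim\disc_2^+(N,d)\sim\av_2(N,d,\varrho_d^{\ast})\sim\Bigl(\frac23\Bigr)^dN^{-1/2}.
\end{equation}
Moreover, uniformly for $0.83^d\le\eps\le0.96^d$,
\begin{equation}\label{eq:compl}
N_2^{\disc}(\eps,d)\sim N_2^{\disc,+}(\eps,d)\sim\Bigl(\frac43\Bigr)^d\eps^{-2}.
\end{equation}
\end{thm}

We prepare the proof in a generality that also serves Section~\ref{sec:generalp}. Let $\varrho$ be
a continuous, strictly decreasing probability density on $[0,1]$ with $\varrho(1)=0$. Write
$\varrho(t)=c\,r(t)$ with $c=\varrho(0)$, and put
\[
M(s,t)=\min\{\varrho(s),\varrho(t)\},\qquad
\cE^2=\iint M_d(\bss,\bst)^2\rd\mu(\bss)\rd\mu(\bst).
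\]
For $\varrho=\varrho^{\ast}$ we have $M(s,t)^2=\frac94(1-\max\{s,t\})$, and therefore
\begin{equation}\label{eq:E2}
\cE=(3/2)^d\,L_{2,N}(\cP,\cA).
\end{equation}

We use two representations of the kernel $M^2$. On $(0,1]$ consider the measures
\[
\sigma=\delta_1+\frac{\rd z}{z^2},\qquad\kappa=\delta_1+\frac{\rd z}{2z},
\]
and for $t\in[0,1)$ the functions
\[
v_t=\sqrt c\;r(t)\,\one_{[r(t),1]},\qquad w_t=v_t^2\,\frac{\rd\sigma}{\rd\kappa}.
\]
Here $\rd\sigma/\!\rd\kappa$ equals $2/z$ for $z<1$ and equals $1$ at $z=1$. With
$y=\max\{r(s),r(t)\}$ we obtain
\begin{align*}
\langle v_s,v_t\rangle_{L_2(\sigma)}
 &=c\,r(s)r(t)\Bigl(1+\int_y^1\frac{\rd z}{z^2}\Bigr)=\frac{c\,r(s)r(t)}{y}=M(s,t),\\
\langle w_s,w_t\rangle_{L_2(\kappa)}
 &=c^2r(s)^2r(t)^2\Bigl(1+\int_y^1\frac{2\rd z}{z^3}\Bigr)=\frac{c^2r(s)^2r(t)^2}{y^2}=M(s,t)^2.
\end{align*}
For $\bst\in[0,1)^d$ let $v_{\bst}\in L_2(\sigma_d)$ and $w_{\bst}\in L_2(\kappa_d)$ be the tensor
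products, and let $V_{\bst}$ be the rank-one operator $\langle\,\cdot\,,v_{\bst}\rangle v_{\bst}$.
The Hilbert--Schmidt inner product of $V_{\bss}$ and $V_{\bst}$ is $M_d(\bss,\bst)^2$. Hence
\begin{equation}\label{eq:two}
\cE=\Bigl\|\int V_{\bst}\rd\mu(\bst)\Bigr\|_{\HS}
   =\Bigl\|\int w_{\bst}\rd\mu(\bst)\Bigr\|_{L_2(\kappa_d)}.
\end{equation}
Both integrands have the bounded norm $\varrho_d(\bst)$, so the integrals exist. Put
\[
T=\int_0^1V_t\rd t,\qquad\chi=\int_0^1w_t\rd t.
\]
Since $\tr V_t=\int w_t\rd\kappa=\varrho(t)$, the operator $T$ is positive semi-definite with
trace one, and $\chi$ is a probability density with respect to $\kappa$. The non-zero eigenvalues
$\lambda_1\ge\lambda_2\ge\cdots$ of $T$ are those of the integral operator on $L_2([0,1])$ with
kernel $M$. We write
\[
H(\varrho)=\sum_{k\ge1}\lambda_k\log(1/\lambda_k),
\]
and $\Lambda_{N,d}$ for the sum of the $N$ largest eigenvalues of $T_d=T^{\otimes d}$.

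\begin{lem}\label{lem:main}
For any $N$ nodes, any real weights, and any Borel set $B\subseteq(0,1]^d$ with $\kappa_d(B)<\infty$,
\[
\cE\ \ge\ \frac{\int_B\chi_d\rd\kappa_d-\Lambda_{N,d}}{\sqrt N+\sqrt{\kappa_d(B)}}.
\]
\end{lem}

\begin{proof}
On $L_2(\sigma_d)$, let $P$ be multiplication by $\one_B$, and let $\Pi$ be the orthogonal projection
onto an $N$-dimensional subspace that contains $v_{\bst_1},\dots,v_{\bst_N}$. Define
\[
f_1(\bst)=\langle Pv_{\bst},v_{\bst}\rangle=\int_Bw_{\bst}\rd\kappa_d,\qquad
f_2(\bst)=\langle\Pi P\Pi v_{\bst},v_{\bst}\rangle=\tr(\Pi P\Pi\,V_{\bst}).
\]
These two functions agree at all nodes. The Lebesgue integral of $f_1$ is $\int_B\chi_d\rd\kappa_d$.
Since $0\preceq\Pi P\Pi\preceq\Pi$, the Lebesgue integral of $f_2$ is at most $\tr(\Pi T_d)$, which is
at most $\Lambda_{N,d}$ by Ky Fan's maximum principle. Thus
\[
\int_B\chi_d\rd\kappa_d-\Lambda_{N,d}\le\int(f_1-f_2)\rd\bst=\int f_2\rd\mu-\int f_1\rd\mu.
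\]
The first formula in \eqref{eq:two} gives $|\int f_2\rd\mu|\le\|\Pi P\Pi\|_{\HS}\,\cE\le\sqrt N\,\cE$.
The second gives $|\int f_1\rd\mu|\le\sqrt{\kappa_d(B)}\,\cE$.
\end{proof}

Without the cut-off $P$ we would have $f_1=\varrho_d$, and $\varrho_d^{\ast}\notin F_{d,2}$.
In high dimension, however, a set $B$ of moderate measure carries almost all of $\chi_d$.

\begin{lem}\label{lem:entropy}
Let $\phi>0$ be a probability density with respect to $\kappa$ with
$\int\chi\,|\log\phi|\rd\kappa<\infty$, and let
\[
-\int\chi\log\phi\rd\kappa<\log c_1\le\log c_2<H(\varrho).
\]
Then there are sets $B=B(d)$ such that, for $c_1^d\le N\le c_2^d$,
\begin{equation}\label{eq:typical}
\int_B\chi_d\rd\kappa_d=1-o(1),\qquad\kappa_d(B)=o(N),\qquad\Lambda_{N,d}=o(1).
\end{equation}
In particular, $\cE\ge(1-o(1))N^{-1/2}$ in this range.
\end{lem}

\begin{proof}
Choose $\gamma<c_1$ with $\log\gamma>-\int\chi\log\phi\rd\kappa$, and let
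$B=\{\phi_d\ge\gamma^{-d}\}$. Then $\kappa_d(B)\le\gamma^d=o(N)$. Under the probability measure
$\chi_d\kappa_d$, the function $-\log\phi_d$ is a sum of $d$ i.i.d.\ variables with mean less than
$\log\gamma$. The first claim follows from the law of large numbers.

Next choose $\gamma'>c_2$ with $\log\gamma'<H(\varrho)$, and let $K_1,\dots,K_d$ be independent with
$\PP(K_j=k)=\lambda_k$. We split the eigenvalues $\lambda_{k_1}\cdots\lambda_{k_d}$ of $T_d$ at
$(\gamma')^{-d}$ and get
\[
\Lambda_{N,d}\le N(\gamma')^{-d}+\PP\Bigl(\sum_{j=1}^d\log(1/\lambda_{K_j})<d\log\gamma'\Bigr)=o(1).
\]
The last assertion follows from Lemma~\ref{lem:main}.
\end{proof}

It remains to see that the range in Lemma~\ref{lem:entropy} is not empty. For a non-negative
summable sequence $x$ with sum $|x|$ put $\Phi(x)=\sum_kx_k\log(|x|/x_k)$. Then
\begin{equation}\label{eq:chain}
H(\varrho)=h(1-\lambda_1)+\Phi\bigl((\lambda_k)_{k\ge2}\bigr).
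\end{equation}
The function $\Phi$ is homogeneous of degree one. It is also monotone in $x$. Indeed,
$\partial\Phi/\partial x_k=\log(|x|/x_k)\ge0$ for finite sequences, and the general case follows by
monotone convergence.

\begin{lem}\label{lem:bessel}
For $\varrho=\varrho^{\ast}$ we have $\Phi((\lambda_k)_{k\ge2})>0.28$ and $H(\varrho^{\ast})>\log1.97$.
\end{lem}

\begin{proof}
In the variable $r=\sqrt{1-t}$ the eigenvalue equation reads
\[
\lambda f(r)=\int_0^1\min\{r,y\}f(y)\,3y\rd y,
\]
that is, $-\lambda f''=3rf$ with $f(0)=f'(1)=0$. Write $\lambda=4/(3j^2)$. The solutions with
$f(0)=0$ are the multiples of $\sqrt r\,J_{1/3}(jr^{3/2})$, and their derivatives are multiples of
$rJ_{-2/3}(jr^{3/2})$. Hence $\lambda_k=4/(3j_k^2)$, where $j_k$ is the $k$th positive zero of the
Bessel function $J_{-2/3}$.

Put $y_k=k-\frac7{12}$. McMahon's formula gives $j_k-\pi y_k\to0$. Since $(2/3)^2>1/4$, Sturm's
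comparison theorem gives $j_{k+1}-j_k>\pi$. (See \cite[Chapter~XV]{Wat} for both facts.) Therefore
$j_k<\pi y_k$, and $\lambda_k>4/(3\pi^2y_k^2)$. We have
\[
\Sigma_1:=\sum_{k\ge2}\frac1{y_k^2}>1.0089,\qquad\Sigma_2:=\sum_{k\ge2}\frac{\log y_k}{y_k^2}>1.0322.
\]
To check this, add the terms with $k\le9$ and use
$\sum_{k\ge10}g(y_k)\ge\frac12g(y_{10})+\int_{y_{10}}^\infty g$, which holds because both summands
are convex on $[y_{10},\infty)$. It follows that
\[
1-\lambda_1\ge\frac{4\Sigma_1}{3\pi^2}>0.13629,\qquad
\Phi\bigl((\lambda_k)_{k\ge2}\bigr)\ge\frac4{3\pi^2}\,(2\Sigma_2+\Sigma_1\log\Sigma_1)>0.28.
\]
Also $\lambda_1\ge\sum_k\lambda_k^2=\iint M^2=3/4$, and $h$ increases on $[0,1/4]$. So \eqref{eq:chain} yields
$H(\varrho^{\ast})>h(0.13629)+0.28>0.6781>\log1.97$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $\varrho=\varrho^{\ast}$ we have $c=3/2$, and $r(t)$ has the density $2r$ if $t$ is uniform. Thus
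$\chi(1)=3/4$ and $\chi(z)=\frac3z\int_0^z2r^3\rd r=\frac32z^3$ for $z<1$. Consequently,
\[
-\int\chi\log\chi\rd\kappa=\frac34\log\frac43-\int_0^1\frac34z^2\log\Bigl(\frac32z^3\Bigr)\rd z
=\frac14\log\frac{128\,\re}{81}<\log1.44 .
\]
Lemma~\ref{lem:entropy} with $\phi=\chi$, Lemma~\ref{lem:bessel}, and \eqref{eq:E2} now give
\[
\disc_2(N,d)\ge(1-o(1))(2/3)^dN^{-1/2}.
\]
Since $\disc_2\le\disc_2^+\le\av_2$, the relations
\eqref{eq:main} follow from \eqref{eq:av}.

Let $n=(4/3)^d\eps^{-2}$. By \eqref{eq:av} we have
$N_2^{\disc}(\eps,d)\le N_2^{\disc,+}(\eps,d)\le\lceil n\rceil$. For the stated $\eps$ we have
$1.446^d\le n\le1.94^d$. So, for fixed $\eta\in(0,1)$ and large $d$, \eqref{eq:main} applies to
$N=\lfloor(1-\eta)n\rfloor$ and shows that $\disc_2(N,d)>\eps\,3^{-d/2}$. Since $\disc_2(N,d)$ is
non-increasing in $N$, this proves \eqref{eq:compl}.
\end{proof}

\begin{remark}\rm
In the range of Theorem~\ref{thm:main}, the quotient $L_{2,N}(\cP,\cA)^2/\disc_2(N,d)^2$ for the random
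formula is at least one, and its mean tends to one. Hence it tends to one in probability, and a single
random sample is nearly optimal with high probability. Computing the optimal real weights for this
sample gains only a factor $1+o(1)$. Also, by \eqref{eq:compl}, neither the base nor the constant
factor in the bound $N_2^{\disc}(\eps,d)\le\lceil(4/3)^d\eps^{-2}\rceil$, which is valid for all $\eps$
and $d$, can be decreased.
\end{remark}

\begin{remark}\rm\label{rem:range}
The range of $N$ has to be bounded on both sides. For $N=o((4/3)^d)$ the random formula is much worse
in the mean than the zero formula. On the other side, Wasilkowski and Wo\'zniakowski \cite{WW} proved that
the exponent of discrepancy is less than $3/2$, so that $\disc_2(N,d)\le CN^{-2/3}$ with an absolute
constant $C$. For $N\ge12^d$ this is exponentially smaller than $(2/3)^dN^{-1/2}$.
\end{remark}

We turn to the classical discrepancy. Here Theorem~\ref{thm:main} does not give the right size,
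because $2/3<2^{-1/2}$. We use instead a positivity argument in the style of the Cassels--Montgomery
lemma \cite[Chapter~5]{Mon}, with a truncated convolution square as in \cite[Lemma~1]{HKNV2}.

\begin{thm}\label{thm:qmc}
For $1.65^d\le N\le1.81^d$ we have
\[
\disc_2^{\ast}(N,d)\sim\av_2(N,d,1)\sim2^{-d/2}N^{-1/2}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:av} it suffices to prove the lower bound for point sets whose discrepancy $L$ (with
$a_k=1/N$) is at most $2^{-d/2}N^{-1/2}$. Put $u_{k,j}=1-t_{k,j}$ and $U_k=\prod_{j=1}^du_{k,j}$.

First we show that
\begin{equation}\label{eq:diag}
\frac1N\sum_{k=1}^NU_k\ge(1-o(1))\,2^{-d}.
\end{equation}
Let $B=\{\bsx\in[0,1]^d:\prod_j(2x_j)\ge1.213^d\}$. Its volume $|B|$ is at most $1.213^{-d}$. Since
$\int_0^12x\log(2x)\rd x=\log(2/\sqrt{\re})>\log1.213$, the law of large numbers gives
$\int_Bx_1\cdots x_d\rd\bsx=(1-o(1))2^{-d}$. The left side of \eqref{eq:diag} is the integral of the
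non-negative function $\Delta(\bsx)+x_1\cdots x_d$ over the cube. We restrict this integral to $B$. Then
\eqref{eq:diag} follows from
\[
2^d\int_B|\Delta(\bsx)|\rd\bsx\le2^dL\,|B|^{1/2}\le\Bigl(\frac2{1.213\cdot1.65}\Bigr)^{d/2}=o(1).
\]

Next let $k_a(\xi)=a/(\pi(a^2+\xi^2))$ be the Cauchy density. We use the standard facts that
$k_a$ has the characteristic function $\re^{-a|y|}$, that $k_a\ast k_{a'}=k_{a+a'}$, and that for $y>0$
\begin{equation}\label{eq:cauchy}
\int\frac{k_a(\xi)}{y^2+\xi^2}\rd\xi=\frac1{y(y+a)},\qquad
\int k_a(\xi)\log(y^2+\xi^2)\rd\xi=2\log(y+a).
\end{equation}
Let $\bsxi,\bsxi'\in\R^d$ be independent, with i.i.d.\ coordinates of density $k_{1/4}$. From
$\min\{u,u'\}=\sqrt{uu'}\,\re^{-|\log u-\log u'|/2}$ we get
\[
L^2=\E\,|F(\bsxi-\bsxi')-G(\bsxi-\bsxi')|^2,
\]
where
\[
F(\bsxi)=\frac1N\sum_{k=1}^N\prod_{j=1}^du_{k,j}^{1/2+\ri\xi_j},\qquad
G(\bsxi)=\prod_{j=1}^d\frac1{3/2+\ri\xi_j}.
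\]
Put
\[
g(\xi)=1+\frac{k_{16}(\xi)}{k_{1/4}(\xi)}=65\,\frac{4+\xi^2}{256+\xi^2},\qquad
\Omega=\{\bsxi\in\R^d:g_d(\bsxi)\ge1.246^d\}.
\]
By \eqref{eq:cauchy} we have $\E\log g(\xi_1)=\log(81/65)>\log1.246$, so $\PP(\bsxi\in\Omega)\to1$.
With $I=\one_\Omega(\bsxi)\one_\Omega(\bsxi')$, the triangle inequality gives
\begin{equation}\label{eq:triangle}
L\ge\E\bigl[I\,|F(\bsxi-\bsxi')|^2\bigr]^{1/2}-\E\bigl[I\,|G(\bsxi-\bsxi')|^2\bigr]^{1/2}.
\end{equation}
The first expectation equals
\[
\frac1{N^2}\sum_{k,\ell=1}^N\sqrt{U_kU_\ell}\;
\Bigl|\E\Bigl[\one_\Omega(\bsxi)\prod_{j=1}^d(u_{k,j}/u_{\ell,j})^{\ri\xi_j}\Bigr]\Bigr|^2
\ge\frac{\PP(\bsxi\in\Omega)^2}{N^2}\sum_{k=1}^NU_k,
\]
which is at least $(1-o(1))2^{-d}/N$ by \eqref{eq:diag}. In the second expectation we use
$I\le1.246^{-2d}g_d(\bsxi)g_d(\bsxi')$ and $gk_{1/4}=k_{1/4}+k_{16}$. By \eqref{eq:cauchy},
\[
\int\frac{k_{1/2}(\xi)+2k_{65/4}(\xi)+k_{32}(\xi)}{9/4+\xi^2}\rd\xi
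=\frac13+\frac{16}{213}+\frac4{201}<0.4284.
\]
So the second expectation is at most $(0.4284/1.246^2)^d$. This is $o(2^{-d}/N)$, because
$2\cdot1.81\cdot0.4284<1.246^2$. The theorem now follows from \eqref{eq:triangle}.
\end{proof}

\section{Optimality for general $p$}\label{sec:generalp}

Let $2<p<\infty$ and $b=2/p$. The function $\tau(r)=(1-r)^b(1+br)$ decreases from $1$ to $0$ on $[0,1]$,
with
\begin{equation}\label{eq:beta}
-\tau'(r)=b(b+1)\,r\,(1-r)^{b-1}.
\end{equation}
The optimal density of \cite[Theorem~2]{NP25} can be written as
\[
\varrho(t)=c\,r(t),\qquad r=\tau^{-1},\qquad c=\frac{p+1}p=\frac{2+b}2 ,
\]
and in this section $\varrho$ always denotes this density. If $t$ is uniform, then $R=r(t)$ has the
Beta$(2,b)$ density \eqref{eq:beta}. In particular $\E R=1/c$ and $\E(1-R)=1/(p+1)$. With
$\nu=b/(3+b)$ we define
\[
\beta_-(p)=\re^{h(\nu)}\Bigl(\frac{\re}6\Bigr)^{\nu},\qquad
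\beta_+(p)=\re^{H(\varrho)},\qquad
\beta_0(p)=\frac1{p+1}\Bigl(\frac{p^2}{p+2}\Bigr)^{p/(p-2)}.
\]
Recall $\alpha_p$ and $C_p$ from \eqref{eq:const}.

\begin{thm}\label{thm:p}
Let $2<p<\infty$.
\begin{enumerate}
\item[{\rm(a)}] We have $\beta_-(p)<\beta_+(p)$. If $\beta_-(p)<c_1\le c_2<\beta_+(p)$, then for $c_1^d\le N\le c_2^d$
\[
(p+1)^{d/p}\,\disc_p(N,d)\ge(1-o(1))\,\alpha_p^d\,N^{-1/2}.
\]
\item[{\rm(b)}] If $c_1>\beta_0(p)$, then for $N\ge c_1^d$
\[
(p+1)^{d/p}\,\disc_p^+(N,d)\le(C_p+o(1))\,\alpha_p^d\,N^{-1/2}.
\]
\item[{\rm(c)}] Both bounds hold for $1.5^d\le N\le1.6^d$ if $2<p\le3$, and for $1.46^d\le N\le1.49^d$ if
$3\le p\le4$. For these $p$ we have $C_p\le3^{1/4}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $\omega=-(\varrho^2)'$. By \eqref{eq:beta},
\[
\omega(x)=\frac{(p+1)^2}{p+2}\,(1-r(x))^{1-b},\qquad
\|\omega\|_{L_{1/(1-b)}}=\frac{(p+1)^2}{p+2}\,(p+1)^{b-1}=\frac{(p+1)^{2/p}}{\alpha_p^2}.
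\]
Since $M(s,t)^2=\int_{\max\{s,t\}}^1\omega(x)\rd x$, we have $\cE^2=\int\Delta^2\,\omega_d\rd\bsx$.
H\"older's inequality with the exponents $1/b$ and $1/(1-b)$ gives
\[
(p+1)^{d/p}L_{p,N}(\cP,\cA)\ge\alpha_p^d\,\cE.
\]
We apply Lemma~\ref{lem:entropy} with $\phi(1)=1-\nu$ and $\phi(z)=6\nu z^3$ for $z<1$. We have
$\chi(1)=c\,\E R^2=1-\nu$ and
\[
\int\chi(z)\log\frac1z\rd\kappa(z)=c\,\E\Bigl[R^2\int_R^1\frac{\log(1/z)}{z^2}\rd z\Bigr]
=c\,\E\Bigl[R\log\frac1R\Bigr]-\nu.
\]
The function $-cr\tau'(r)$ is the Beta$(3,b)$ density, whose logarithmic mean is a difference of two
digamma values. Thus
\[
c\,\E\Bigl[R\log\frac1R\Bigr]=\sum_{n\ge3}\frac b{n(n+b)}
=\nu\sum_{n\ge3}\frac{3+b}{n(n+b)}\le\nu\sum_{n\ge3}\frac4{n(n+1)}=\frac{4\nu}3 .
\]
It follows that $-\int\chi\log\phi\rd\kappa\le h(\nu)-\nu\log6+\nu=\log\beta_-(p)$, and
Lemma~\ref{lem:entropy} gives the lower bound.

We now estimate $\beta_+(p)$. Since $\PP(R>z)=\tau(z)$, an evaluation of three Beta integrals shows that
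\[
m:=\sum_k\lambda_k^2=\iint M^2=c^2\int_0^12z\,\tau(z)^2\rd z=1-\frac{b(7b+8)}{4(2b+1)(2b+3)}.
\]
This number decreases in $b$ and is at least $3/4$. Moreover $m\le\lambda_1\le\sqrt m$.

Let $W_r$ be the rank-one operator on $L_2(\sigma)$ that belongs to the vector $r\one_{[r,1]}$. It does not
depend on $p$, and $T=\int_0^1W_r\,(-c\tau'(r))\rd r$. For $p=2$ the weight in this integral is $3r$.
In general it is at least $3\theta r$, where $\theta=b(b+1)(b+2)/6$. By the min-max principle, each
$\lambda_k$ is therefore at least $\theta$ times its value for $p=2$. From \eqref{eq:chain} and
Lemma~\ref{lem:bessel} we obtain
\begin{equation}\label{eq:betaplus}
\log\beta_+(p)\ge h(1-\sqrt m)+0.28\,\theta.
\end{equation}
Put $\delta=(1-m)/2$. Then $\delta\le1-\sqrt m$ and $\delta\le1/8$, and
\[
0<\frac1\delta-\frac1\nu=\frac{25b+35}{7b+8}\le\frac{35}8.
\]
The function $h$ is concave, and $x\log\frac{1-x}x$ increases on $(0,1/8]$. Hence
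\[
h(\nu)-h(\delta)\le(\nu-\delta)\log\frac{1-\delta}\delta
\le\frac{35}8\,\nu\,\delta\log\frac{1-\delta}\delta\le\frac{35\log7}{64}\,\nu<1.065\,\nu.
\]
Since $\theta\ge\nu$ and $\log(6/\re)>0.79$, we conclude that
\[
\log\beta_+(p)-\log\beta_-(p)\ge(0.28+0.79-1.065)\,\nu>0.
\]

\medskip

(b) We use the following standard consequence of Rosenthal's inequality \cite{Ro}. For every $\eta>0$
there is a $K=K(p,\eta)$ such that the sum $Z$ of $N$ independent copies of a centered variable $X$ satisfies
\begin{equation}\label{eq:ros}
\E|Z|^p\le(1+\eta)\,C_p^p\,(N\,\E X^2)^{p/2}+KN\,\E|X|^p.
\end{equation}
Rosenthal's inequality is \eqref{eq:ros} with some constant depending on $p$ in front of both terms.
To deduce \eqref{eq:ros}, normalize $N\E X^2=1$. It is then enough to show that $\|Z\|_p\to C_p$ whenever
$N\E|X|^p\to0$. Write $Z=Z'+Z''$, where the summands of $Z'$ and $Z''$ are the centered versions of
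$X\one_{\{|X|\le1\}}$ and $X\one_{\{|X|>1\}}$. By Rosenthal's inequality, $\|Z''\|_p\to0$ and $\|Z'\|_{2p}$
stays bounded. By Lyapunov's theorem $Z$, and hence $Z'$, tends to $N(0,1)$ in distribution. So
$\|Z'\|_p\to C_p$, as required.

For $d\ge2$ we draw the nodes from the mixture
\[
\widetilde\varrho=\Bigl(1-\frac1d\Bigr)\varrho_d+\frac1d\,\vartheta_d,\qquad
\vartheta(t)=\frac{p+1}p\,(1-t)^{1/p},
\]
and use the weights $1/(N\widetilde\varrho(\bst_k))$. Then $N\Delta(\bsx)$ is a sum of $N$ independent copies of
the centered variable $X_{\bsx}=\one_{[\bszero,\bsx)}(\bst)/\widetilde\varrho(\bst)-x_1\cdots x_d$.
By \eqref{eq:beta} we have
$S(x):=\int_0^x\varrho(t)^{-1}\rd t=\alpha_p^2\,(1-r(x))^b$, so that $\int_0^1S^{p/2}=\alpha_p^p/(p+1)$.
Using the first part of the mixture we get
\[
\int(\E X_{\bsx}^2)^{p/2}\rd\bsx\le\Bigl(1-\frac1d\Bigr)^{-p/2}\Bigl(\frac{\alpha_p^p}{p+1}\Bigr)^d.
\]
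Using the second part we get
\[
\int\E|X_{\bsx}|^p\rd\bsx\le2^pd^{p-1}\Bigl(\int_0^1(1-t)\,\vartheta(t)^{1-p}\rd t\Bigr)^d
=2^pd^{p-1}\Bigl(\frac p{p+1}\Bigr)^{pd}.
\]
Since $(p+1)(p/(p+1))^p\alpha_p^{-p}=\beta_0(p)^{p/2-1}$, inequality \eqref{eq:ros} yields
\[
\biggl(\frac{(p+1)^{d/p}\av_p(N,d,\widetilde\varrho)}{\alpha_p^d\,N^{-1/2}}\biggr)^p
\le\frac{(1+\eta)\,C_p^p}{(1-1/d)^{p/2}}+2^pKd^{p-1}\Bigl(\frac{\beta_0(p)^d}N\Bigr)^{p/2-1}.
\]
The last term is $o(1)$ for $N\ge c_1^d$, and $\eta$ is arbitrary. This proves (b).

\medskip

(c) The function $h(\nu)-\nu\log(6/\re)$ increases on $(0,1/4]$, so
$\beta_-(p)\le(128\,\re/81)^{1/4}<1.44$. The right side of \eqref{eq:betaplus} decreases in $p$.
For $p=3$ we have $m=72/91$ and $\theta=40/81$, and it exceeds $0.485>\log1.6$. For $p=4$ we have
$m=105/128$ and $\theta=5/16$, and it exceeds $0.399>\log1.49$.

Finally, $f(p)=(p-2)\log\beta_0(p)=p\log\frac{p^2}{p+2}-(p-2)\log(p+1)$ satisfies $f(2)=0$,
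$f'(2)=\frac32-\log3$, and
\[
f''(p)=\frac4{p(p+2)^2}-\frac{2p-1}{p(p+1)^2}<0\qquad\text{for }p\ge2.
\]
So $\beta_0$ is decreasing. Hence $\beta_0(p)\le\re^{3/2}/3<1.5$ for $p>2$, and
$\beta_0(p)\le\beta_0(3)=1.458$ for $p\ge3$. Since $C_p\le C_4=3^{1/4}$ for $p\le 4$, the proof is complete.
\end{proof}

\begin{remark}\rm
Part (b) shows that, after a small change of the density, the asymptotic bound of \cite{NP25} is
reached with exponentially many points. For large $p$ some change is necessary. Indeed,
$\varrho(t)$ is of order $\sqrt{1-t}$ near $t=1$, so $\int_0^1(1-t)\varrho(t)^{1-p}\rd t$ diverges for $p\ge5$.
The contribution of a single node then makes $\av_p(N,d,\varrho_d)$ infinite for every $N$. So for $p\ge5$
the limit relation in \cite[Theorem~2]{NP25} needs a regularized density. We have not used that
relation.
\end{remark}

\section{Rigidity, and open problems}\label{sec:rigid}

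We return to $p=2$. A function $f$ in the unit ball of $F_{d,2}$ satisfies the sharp bound
$|f(\bst)|\le(2/3)^d\varrho_d^{\ast}(\bst)$. In their discussion of stability, Novak and Pillichshammer
\cite{NP25} observe that all terms $a_kf(\bst_k)$ of their formula therefore have the same range.
We show that, on average, every asymptotically optimal non-negative formula shares this property,
and that its nodes follow $\varrho^{\ast}$.

\begin{thm}\label{thm:rigid}
For each large $d$ let a formula with $N$ nodes and non-negative weights be given, where
$1.44^d\le N\le1.97^d$. Assume that $L_{2,N}(\cP,\cA)\sim\disc_2(N,d)$. Then
\begin{equation}\label{eq:weights}
\frac1N\sum_{k=1}^N\bigl|Na_k\,\varrho_d^{\ast}(\bst_k)-1\bigr|\to0.
\end{equation}
Moreover, for every fixed $s\in\N$ and every continuous $g$ on $[0,1]^s$,
\begin{equation}\label{eq:nodes}
\max_{1\le j_1<\dots<j_s\le d}\,
\Bigl|\frac1N\sum_{k=1}^Ng(t_{k,j_1},\dots,t_{k,j_s})-\int_{[0,1]^s}g(\bst)\,\varrho_s^{\ast}(\bst)\rd\bst\Bigr|\to0.
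\end{equation}
\end{thm}

\begin{proof}
We use the notation of Section~\ref{sec:p2} with $\varrho=\varrho^{\ast}$, the sets $B$ from
\eqref{eq:typical}, and the projection $\Pi$ from the proof of Lemma~\ref{lem:main}. By assumption and
Theorem~\ref{thm:main} we have $\cE\sim N^{-1/2}$. Put $A=\sum_ka_kV_{\bst_k}$ and
$\chi'=\sum_ka_kw_{\bst_k}\ge0$. By \eqref{eq:two},
\begin{equation}\label{eq:onB}
\int_B|\chi'-\chi_d|\rd\kappa_d\le\sqrt{\kappa_d(B)}\,\cE=o(1).
\end{equation}
Hence $\tr A=\int\chi'\rd\kappa_d\ge1-o(1)$. The operator $D=\Pi(A-T_d)\Pi=A-\Pi T_d\Pi$ satisfies
$\|D\|_{\HS}\le\cE$ and $\tr D\ge\tr A-\Lambda_{N,d}\ge1-o(1)$. Therefore
\[
\Bigl\|D-\frac1N\Pi\Bigr\|_{\HS}^2=\|D\|_{\HS}^2-\frac2N\tr D+\frac1N=o\Bigl(\frac1N\Bigr).
\]
The operator $D-\Pi/N$ has rank at most $N$, so its trace norm is $o(1)$. The trace norm of $\Pi T_d\Pi$ is
at most $\Lambda_{N,d}=o(1)$. Thus $A-\Pi/N$ has trace norm $o(1)$ as well.

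The $N\times N$ Gram matrix $Q=(\sqrt{a_ka_\ell}\,M_d(\bst_k,\bst_\ell))_{k,\ell}$ has the same eigenvalues as
the restriction of $A$ to the range of $\Pi$. So $Q-N^{-1}{\rm Id}$ has trace norm $o(1)$. The sum of the
absolute values of the diagonal entries of a matrix is at most its trace norm, and this gives
\eqref{eq:weights}.

In particular $\int\chi'\rd\kappa_d\to1$. Together with \eqref{eq:typical}, \eqref{eq:onB}, and $\chi'\ge0$,
this shows that $\|\chi'-\chi_d\|_{L_1(\kappa_d)}\to0$. For $n\in\N_0$ define the bounded function $\psi_n$ by
$\psi_n(1)=1$ and $\psi_n(z)=(1-n)z^n$ for $z<1$. Then $\psi_0=1$, and
\[
\int\psi_nw_t\rd\kappa=c\,r(t)^2\Bigl(1+(1-n)\int_{r(t)}^1z^{n-2}\rd z\Bigr)=\varrho^{\ast}(t)\,r(t)^n.
\]
We integrate $\chi'-\chi_d$ against $\prod_{i=1}^s\psi_{n_i}(z_{j_i})$ and then use \eqref{eq:weights}. This gives
\eqref{eq:nodes} for $g(\bst)=\prod_{i=1}^s(1-t_i)^{n_i/2}$. By the Weierstrass theorem these functions
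span a dense subspace of $C([0,1]^s)$, which completes the proof.
\end{proof}

\paragraph{Open problems.}
We end with four questions that our method leaves open.

\begin{enumerate}
\item What are the largest ranges of $N$ in which Theorems~\ref{thm:main} and~\ref{thm:qmc} hold?
For Theorem~\ref{thm:main}, Remark~\ref{rem:range} places the base of the lower end in $[4/3,1.44]$ and that
of the upper end in $[1.97,12]$.

\item Is the base $\alpha_p$ optimal in some exponential range of $N$ also for $1\le p<2$?

\item For which $p>4$ do the ranges in parts (a) and (b) of Theorem~\ref{thm:p} overlap? Where they
do, is $C_p$ the correct constant?

\item Does Theorem~\ref{thm:rigid} remain true for real weights?
\end{enumerate}

\end{document}
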